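# Literal Forgetting by Erasure: A Short Proof of the Strongest-Consequence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lang, Liberatore, and Marquis proved that forgetting a set of literals in a propositional formula yields its strongest consequence independent from those literals. We give a short, self-contained proof, for every formula and every set of literals, complementary pairs included. It rests on the fact that replacing a literal by *false* can only strengthen a formula in negation normal form. One chain of three entailments then rewrites a forgetting step so that it removes its literal and introduces no other. The proof needs no prime implicates, no disjunctive normal form, no prior characterization of independence, and no commutation lemma.

## 1. Introduction

We first recall the problem, then say which theorem is proved and what changes in its proof.

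### 1.1 Motivations

A knowledge base often has a larger vocabulary than the questions put to it. *Forgetting* (Lin & Reiter, 1994) removes the unwanted vocabulary and keeps every consequence that can be stated without it. Lang, Liberatore, and Marquis (2003), hereafter LLM, refined this operation from variables to literals. One may then forget $x$ and retain $\neg x$. The refinement has applications in circumscription and belief update, and its dual is used to explain classifiers (Darwiche & Marquis, 2021).

The usual formula for forgetting a variable visibly removes that variable and adds nothing. The formula for forgetting a literal $l$ is less obliging, since it introduces $\neg l$. If $\neg l$ was forgotten earlier, it comes back. A proof of correctness has to explain why later steps do not undo earlier ones.

### 1.2 Scope of the Paper

We work in classical propositional logic. Our subject is Proposition 16 of LLM:

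> Among the consequences of $\Sigma$ that are Lit-independent from $L$, the formula $ForgetLit(\Sigma,L)$ is the strongest, up to equivalence.

We take this as their main theorem. They single it out as the key result on forgetting, and it connects the two notions in their title. Their results on query answering, circumscription, and size after forgetting rely on it. We keep their definitions and use none of their results.

### 1.3 Contribution and Organization of the Paper

Let $\Sigma$ be in negation normal form. Let $\Sigma[l]$ result from replacing $l$ by *false*, with the occurrences of $\neg l$ left alone. Our contribution is to derive the theorem from the identity

$$ForgetLit(\Sigma,\{l\})\;\equiv\;\Sigma_{l\leftarrow1}\vee\Sigma[l].$$

The right-hand side contains only literals of $\Sigma$ other than $l$. A forgotten literal therefore never returns, and the theorem follows by iteration. Two facts that LLM establish beforehand become consequences: the entailment test for independence, and the irrelevance of the order of forgetting.

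Section 2 gives the preliminaries. Section 3 states the theorem and its consequences, and compares the proof with its alternatives. Section 4 covers other related work, and Section 5 concludes. Appendix A contains the proofs; its first two entries are the whole proof of the theorem. Appendix B lists the notation.

## 2. Preliminaries

### 2.1 Propositional Logic

Formulas are built from a finite set $PS$ of variables, the constants *true* and *false*, and the usual connectives. A *literal* is a variable or a negated variable, and $\neg l$ denotes the complement of the literal $l$. For $V\subseteq PS$, the set of literals over $V$ is $L_V$.

A formula is in *negation normal form* (NNF) if it is built with $\wedge$ and $\vee$ from literals and constants, which we call its *leaves*. Every formula has an equivalent NNF with no additional variables. For $\Sigma$ in NNF, $Lit(\Sigma)$ is the set of literals among its leaves. A leaf $\neg x$ does not count as an occurrence of the literal $x$.

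The formula $\Sigma_{l\leftarrow1}$ is obtained by substituting, for the variable of $l$, the constant that makes $l$ true. We write $\Sigma_{l\leftarrow0}$ for $\Sigma_{\neg l\leftarrow1}$. Negated constants are evaluated at once. On an NNF formula, then, the substitution $l\leftarrow1$ turns the leaves $l$ into *true* and the leaves $\neg l$ into *false*.

### 2.2 Formula-Literal and Formula-Variable Independence

The following notions are those of LLM's Definitions 3 and 4.

**Definition 1 (independence)** *Let $\Sigma$ be a formula.*

- *$\Sigma$ is* Lit-independent *from a literal $l$ if it is equivalent to an NNF formula with no leaf $l$.*
- *$\Sigma$ is* Var-independent *from a variable $x$ if it is equivalent to a formula that does not mention $x$.*

*Independence from a set means independence from each of its members. Dependence is the failure of independence.*

Different members of the set may have different witnessing formulas. We do not assume that a common witness exists.

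## 3. Forgetting

This section states the theorem, draws its main consequences, and discusses the proof.

### 3.1 Definitions and Properties

We begin with LLM's Definition 7, with its recursion unrolled.

**Definition 2 (literal forgetting)** *For a formula $\Sigma$ and a literal $l$, let*

$$F_l(\Sigma)=\Sigma_{l\leftarrow1}\vee(\neg l\wedge\Sigma).$$

*For a set $L$ of literals, enumerated as $l_1,\dots,l_k$, let $ForgetLit(\Sigma,L)=F_{l_k}(\cdots F_{l_1}(\Sigma)\cdots)$. This is $\Sigma$ when $k=0$.*

The proof uses one auxiliary operation.

**Definition 3 (erasure)** *For $\Sigma$ in NNF, $\Sigma[l]$ is obtained by turning every leaf $l$ into false. All other leaves, including $\neg l$, are kept.*

**Lemma 1** *Let $\Sigma,\Phi$ be formulas and $l$ a literal.*

1. *$\Sigma\models F_l(\Sigma)$. If $\Sigma\models\Phi$, then $F_l(\Sigma)\models F_l(\Phi)$.*
2. *If $\Sigma$ is in NNF, then $F_l(\Sigma)\equiv\Sigma_{l\leftarrow1}\vee\Sigma[l]$.*
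3. *If $\Sigma$ is in NNF and $l\notin Lit(\Sigma)$, then $F_l(\Sigma)\models\Sigma$.*

**Example 1** *Take $\Sigma=(\neg a\vee b)\wedge(a\vee c)$, from LLM's Example 11. Forgetting $\neg a$ by Lemma 1(2) and simplifying constants gives*

$$\Psi=c\vee(b\wedge(a\vee c)).$$

*If we now forget $a$ by Definition 2, we get $(c\vee b)\vee(\neg a\wedge\Psi)$, which contains both forgotten literals. Lemma 1(2) gives the equivalent formula $(c\vee b)\vee(c\vee(b\wedge c))$, which contains neither.*

Iterating the lemma yields the main theorem.

**Proposition 1 (strongest consequence)** *Let $\Sigma$ be any formula and $L\subseteq L_{PS}$, enumerated in any order.*

1. *$\Sigma\models ForgetLit(\Sigma,L)$.*
2. *$ForgetLit(\Sigma,L)$ is equivalent to an NNF formula with no leaf in $L$. In particular, it is Lit-independent from $L$.*
3. *If $\Sigma\models\Phi$ and $\Phi$ is Lit-independent from $L$, then $ForgetLit(\Sigma,L)\models\Phi$.*

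Two formulas with these three properties entail each other. Hence the enumeration of $L$ does not matter, up to equivalence. The familiar characterizations of independence also follow.

**Corollary 1** *For a formula $\Sigma$ and a set $L$ of literals, the following are equivalent:*

1. *$\Sigma$ is Lit-independent from $L$;*
2. *$\Sigma\equiv ForgetLit(\Sigma,L)$;*
3. *$\Sigma$ is equivalent to an NNF formula with no leaf in $L$;*
4. *$\Sigma_{l\leftarrow1}\models\Sigma$ for every $l\in L$.*

For $V\subseteq PS$, let $ForgetVar(\Sigma,V)$ be the result of applying $\Phi\mapsto\Phi_{x\leftarrow1}\vee\Phi_{x\leftarrow0}$ for each $x\in V$ in turn, starting from $\Sigma$.

**Corollary 2** *Var-independence from $V$ coincides with Lit-independence from $L_V$, and $ForgetVar(\Sigma,V)\equiv ForgetLit(\Sigma,L_V)$. Hence $ForgetVar(\Sigma,V)$ is the strongest of the consequences of $\Sigma$ that are Var-independent from $V$.*

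### 3.2 Complexity Results

The three complexity results highlighted in LLM's introduction (their Propositions 10, 24, and 23) need no further facts about forgetting. We include them to show this, and claim no novelty for their proofs. The first two reductions are LLM's. The third uses a standard encoding from knowledge compilation (Kautz & Selman, 1992).

In this subsection $PS$ varies with the input. A formula depends *fully* on a set if it depends on each member. Two formulas are *Lit-equivalent given $L$* if they become equivalent when we forget, in each, the literals of its NNF that lie outside $L$. *Var-equivalence given $V$* is defined in the same way with variables.

**Proposition 2**

1. *Deciding dependence or full dependence of a formula on a set of literals, or on a set of variables, is NP-complete.*
2. *Deciding Lit-equivalence or Var-equivalence is $\Pi_2^p$-complete.*
3. *If $ForgetLit(\Sigma,L)$ always has an equivalent formula of size polynomial in the sizes of $\Sigma$ and $L$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$, and in particular $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$.*

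### 3.3 Discussion

We compare the proof with the published one and with the two shortest alternatives that we can assemble from earlier results.

*The published proof.* LLM first characterize independence through models, by expanding a formula into complete terms (their Proposition 1). From this they derive an entailment test (Proposition 6). They then prove the "strongest" part by contradiction, using an implicant and a prime implicate. Their induction step checks independence from the last literal forgotten. Independence from the earlier ones can be obtained from the commutation calculation in their footnote 4.

*The proof by commutation.* Prime implicates can be avoided. LLM's alternative form $\Sigma_{l\leftarrow1}\vee(\neg l\wedge\Sigma_{l\leftarrow0})$ shows independence from $l$, and monotonicity gives the "strongest" part. This form still introduces $\neg l$, so one also proves that forgetting steps commute, treating equal, complementary, and unrelated literals separately. The outcome is one witness for each literal. A common witness needs a further argument.

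*The proof by disjunctive normal form.* One expands $\Sigma$ into consistent terms, shows that forgetting distributes over disjunction, and computes its effect on a term in three cases (LLM, Propositions 17 and 18). It then remains to show that the shortened terms entail every independent consequence. Koopmann, Wernhard, and Wolter (2025, Section 8) present this construction for variables.

In our proof, the single chain (E) of Appendix A does the work of the commutation lemma in the second route. It does the work of the expansion, the distribution lemma, and the term computation in the third. The chain costs no new principle: it uses the monotonicity of $\wedge$ and $\vee$, which the "strongest" part needs anyway. Nothing in the argument asks how two forgotten literals are related.

## 4. Other Related Work

The ingredients are classical. Monotone replacement of subformulas according to their polarity underlies nonclausal resolution (Murray, 1982). Erasure itself appears in Section 3.2 of LLM, where it is proposed for simplifying formulas; it plays no part in their treatment of forgetting. Erasure alone need not preserve equivalence, even for an independent literal, since $(b\vee\neg b)[b]\equiv\neg b$. The other disjunct in Lemma 1(2) is thus necessary.

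The equivalence $F_l(\Sigma)\equiv\Sigma_{l\leftarrow1}\vee\Sigma$, which our chain also yields, is known. It restates the first equality of LLM's Proposition 14, and Fang, Wan, Liu, Fang, and Lai (2018, Proposition 12) generalize it. Its right-hand side may still contain $l$, so it does not exhibit independence. Fang et al. and Darwiche and Marquis (2021) both restate the theorem for a single literal. Wernhard (2008) develops literal forgetting for first-order logic from a semantic definition.

In proof theory, the existence of such strongest consequences is expressed by *uniform Lyndon interpolation* (Kurahashi, 2020). Kurahashi (2024, Section 2) proves the classical case by combining truth assignments. Akbar Tabatabai, Iemhoff, and Jalali (2022) formulate the property through operators that remove one polarity of one variable and add no others. That is the invariant we maintain. LLM's theorem says more than existence, since it identifies the interpolant with the formula of Definition 2.

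We do not know of an earlier proof of the theorem through Lemma 1(2), though so elementary an identity may have been noticed before.

## 5. Concluding Remarks

Once a forgetting step is written so that it only deletes literals, the strongest-consequence theorem follows by iteration. The table lists what each proof uses beyond substitution, monotonicity, and induction on $L$.

| Proof | Further ingredients |
|---|---|
| LLM | expansion into complete terms, entailment test, prime implicates, commutation in three cases |
| By commutation | alternative form of $F_l$, commutation in three cases |
| By DNF | expansion into terms, distribution over $\vee$, term computation in three cases |
| By erasure | the chain (E) |

## Appendix A: Proofs

**Lemma 1** *Let $\Sigma,\Phi$ be formulas and $l$ a literal.*

1. *$\Sigma\models F_l(\Sigma)$. If $\Sigma\models\Phi$, then $F_l(\Sigma)\models F_l(\Phi)$.*
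2. *If $\Sigma$ is in NNF, then $F_l(\Sigma)\equiv\Sigma_{l\leftarrow1}\vee\Sigma[l]$.*
3. *If $\Sigma$ is in NNF and $l\notin Lit(\Sigma)$, then $F_l(\Sigma)\models\Sigma$.*

**Proof:** Recall that $F_l(\Sigma)=\Sigma_{l\leftarrow1}\vee(\neg l\wedge\Sigma)$.

(1) A model of $\Sigma$ satisfies the first disjunct if it makes $l$ true, and the second otherwise. Substitution preserves entailment, hence so does $F_l$.

(2) We have $\neg l\wedge\Sigma\models\Sigma[l]$, because erasure changes the value of no leaf when $l$ is false. We have $\Sigma[l]\models\Sigma$, because $\wedge$ and $\vee$ are monotone. Using (1) for the last step, we get

$$F_l(\Sigma)\;\models\;\Sigma_{l\leftarrow1}\vee\Sigma[l]\;\models\;\Sigma_{l\leftarrow1}\vee\Sigma\;\models\;F_l(\Sigma).\tag{E}$$

(3) As $\Sigma$ has no leaf $l$, the first disjunct is $\Sigma[\neg l]$. Thus both disjuncts entail $\Sigma$. ◇

**Proposition 1** *Let $\Sigma$ be any formula and $L\subseteq L_{PS}$, enumerated in any order.*

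1. *$\Sigma\models ForgetLit(\Sigma,L)$.*
2. *$ForgetLit(\Sigma,L)$ is equivalent to an NNF formula with no leaf in $L$. In particular, it is Lit-independent from $L$.*
3. *If $\Sigma\models\Phi$ and $\Phi$ is Lit-independent from $L$, then $ForgetLit(\Sigma,L)\models\Phi$.*

**Proof:** Let $\Sigma_0=\Sigma$ and $\Sigma_i=F_{l_i}(\Sigma_{i-1})$, so that $\Sigma_k=ForgetLit(\Sigma,L)$.

(1) Lemma 1(1) gives $\Sigma_0\models\Sigma_1\models\cdots\models\Sigma_k$.

(2) We show by induction that $\Sigma_i$ is equivalent to an NNF formula without $l_1,\dots,l_i$. For $i=0$, any NNF of $\Sigma$ will do. If $\Psi$ is such a formula for $\Sigma_{i-1}$, then Lemma 1(1,2) gives

$$\Sigma_i\equiv F_{l_i}(\Psi)\equiv\Psi_{l_i\leftarrow1}\vee\Psi[l_i].$$

The last formula is in NNF, and all its literals lie in $Lit(\Psi)\setminus\{l_i\}$.

(3) We show by induction that $\Sigma_i\models\Phi$. The case $i=0$ is the hypothesis. Suppose $\Sigma_{i-1}\models\Phi$, and choose an NNF formula $\Phi'\equiv\Phi$ with no leaf $l_i$. Lemma 1(1,3) gives

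$$\Sigma_i=F_{l_i}(\Sigma_{i-1})\models F_{l_i}(\Phi')\models\Phi'\equiv\Phi.\qquad\diamond$$

This completes the proof of the main theorem. The remaining proofs concern its consequences.

**Proof of Corollary 1:** Proposition 1(1,3) with $\Phi=\Sigma$ gives (1) ⇒ (2). Proposition 1(2) gives (2) ⇒ (3), and (3) ⇒ (1) holds by definition. For (1) ⇔ (4), apply (1) ⇔ (2) to each singleton $\{l\}$. Since $\Sigma\models F_l(\Sigma)$ and $\neg l\wedge\Sigma\models\Sigma$, we have $\Sigma\equiv F_l(\Sigma)$ exactly when $\Sigma_{l\leftarrow1}\models\Sigma$. ◇

**Proof of Corollary 2:** The first claim follows from Corollary 1(3), applied to each set $\{x,\neg x\}$ with $x\in V$. Next, (E) gives

$$F_l(\Sigma)\equiv\Sigma_{l\leftarrow1}\vee\Sigma.\tag{S}$$

Both sides respect equivalence, so (S) holds for all formulas. Two applications give

$$F_{\neg x}(F_x(\Sigma))\equiv\Sigma_{x\leftarrow1}\vee\Sigma_{x\leftarrow0}\vee\Sigma\equiv\Sigma_{x\leftarrow1}\vee\Sigma_{x\leftarrow0}.$$

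Enumerating $L_V$ in complementary pairs proves the second claim. The last claim is then Proposition 1. ◇

**Proof of Proposition 2:** We use two standard facts: 3-SAT is NP-complete, and deciding the truth of $\forall A\exists B\,\Sigma$, for $\Sigma$ in NNF, is $\Pi_2^p$-complete (see Papadimitriou, 1994).

(1) *Membership.* By Corollary 1, dependence on $l$ is certified by a model of $\Sigma_{l\leftarrow1}\wedge\neg\Sigma$. By Corollary 2, dependence on a variable is certified by a certificate for one of its literals. Guess a certificate for one member of the set or, for full dependence, for each member.

*Hardness.* Let $x$ be a variable not in $\Sigma$. The formula $\Sigma\wedge x$ is Lit-independent from $\neg x$. By Corollary 1, it is Lit-dependent on $x$ exactly when $\Sigma\not\models\Sigma\wedge x$, that is, when $\Sigma$ is satisfiable. The singleton $\{x\}$ therefore gives a reduction to all four problems.

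(2) *Membership.* By (S), an interpretation satisfies $ForgetLit(\Sigma,L)$ exactly when it satisfies a formula obtained from $\Sigma$ by performing, in order, some of the substitutions $l_i\leftarrow1$. This is an NP test. Inequivalence is thus witnessed by an interpretation and checked with two NP queries. Corollary 2 covers variables.

*Hardness.* Let $A,B$ partition the variables of $\Sigma$. Then $\forall A\exists B\,\Sigma$ is true exactly when $ForgetVar(\Sigma,B)$ is valid, that is, when $\Sigma$ and *true* are Var-equivalent given $A$. This is also their Lit-equivalence given $L_A$. Indeed, Corollary 2 applies, and first forgetting the literals of $L_B\setminus Lit(\Sigma)$ changes nothing, by Corollary 1.

(3) Let $X$ be a set of $n$ variables. For each clause $\delta$ of at most three literals over $X$, take a new variable $y_\delta$. The formula $\Sigma_n=\bigwedge_\delta(\neg y_\delta\vee\delta)$ has $O(n^3)$ leaves. By Corollary 2, an interpretation satisfies $ForgetLit(\Sigma_n,L_X)$ exactly when the clauses $\delta$ for which it makes $y_\delta$ true are jointly satisfiable. Equivalent formulas of polynomial size, with all variables other than the $y_\delta$ fixed arbitrarily, would give polynomial-size circuits for 3-SAT. ◇

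## Appendix B: Glossary

| Notation | Meaning | Defined in |
|---|---|---|
| $L_V$ | literals over $V$ | Section 2.1 |
| $Lit(\Sigma)$ | literal leaves of an NNF formula | Section 2.1 |
| $\Sigma_{l\leftarrow1}$, $\Sigma_{l\leftarrow0}$ | substitution making $l$ true, false | Section 2.1 |
| $F_l$, $ForgetLit$ | forgetting one literal, a set of literals | Definition 2 |
| $\Sigma[l]$ | erasure of the leaves $l$ | Definition 3 |
| $ForgetVar$ | forgetting a set of variables | Section 3.1 |

## References

Akbar Tabatabai, A., Iemhoff, R., & Jalali, R. (2022). Uniform Lyndon interpolation for basic non-normal modal and conditional logics. arXiv:2208.05202.

Darwiche, A., & Marquis, P. (2021). On quantifying literals in Boolean logic and its applications to explainable AI. *Journal of Artificial Intelligence Research*, *72*. arXiv:2108.09876.

Fang, L., Wan, H., Liu, X., Fang, B., & Lai, Z. (2018). Dependence in propositional logic: Formula-formula dependence and formula forgetting – Application to belief update and conservative extension. In *Proceedings of AAAI'18*. arXiv:1806.11304.

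Kautz, H., & Selman, B. (1992). Forming concepts for fast inference. In *Proceedings of AAAI'92*, pp. 786–793.

Koopmann, P., Wernhard, C., & Wolter, F. (2025). Interpolation in classical propositional logic. arXiv:2508.11449.

Kurahashi, T. (2020). Uniform Lyndon interpolation property in propositional modal logics. *Archive for Mathematical Logic*, *59*. arXiv:1809.00943.

Kurahashi, T. (2024). Lyndon interpolation property for extensions of S4 and intermediate propositional logics. arXiv:2407.00505.

Lang, J., Liberatore, P., & Marquis, P. (2003). Propositional independence: Formula-variable independence and forgetting. *Journal of Artificial Intelligence Research*, *18*, 391–443. arXiv:1106.4578.

Lin, F., & Reiter, R. (1994). Forget it! In *Proceedings of the AAAI Fall Symposium on Relevance*, pp. 154–159.

Murray, N. V. (1982). Completely non-clausal theorem proving. *Artificial Intelligence*, *18*(1), 67–85.

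Papadimitriou, C. H. (1994). *Computational Complexity*. Addison-Wesley.

Wernhard, C. (2008). Literal projection for first-order logic. In *Proceedings of JELIA'08*, pp. 389–402.
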